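# Parsimonious Propagation Complete Encodings Are Not Closed under Disjunction

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor decomposable monotone circuit with propagation complete (PC) leaves, and in particular a disjunction of PC formulas, can be compiled into a PC encoding of polynomial size. The compiled formula guesses which disjuncts to use, so it need not preserve the number of models. We show that this guess cannot always be avoided. An encoding is parsimonious if every model of the encoded function has exactly one extension to the auxiliary variables. We give a function on graphs with $N$ vertices which is a disjunction of at most $N$ polynomial size PC formulas without auxiliary variables, and whose parsimonious PC encodings have size $N^{\Omega(\log N/\log\log N)}$. A second function has a PC encoding of polynomial size, but in each of its PC encodings either the size or the number of extensions of some model is $2^{N^{\Omega(1)}}$. Both lower bounds are unconditional and hold also for unit refutation complete encodings.

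## 1 Introduction

A constraint is usually passed to a SAT solver as a formula in conjunctive normal form (CNF) with auxiliary variables. The solver branches on these variables too, so it is desirable that unit propagation works well after any partial assignment to all the variables. Unit refutation complete (URC) formulas [9] guarantee that it detects every inconsistency. Propagation complete (PC) formulas [5] guarantee that it also finds every implied literal. With existentially quantified auxiliary variables, both classes are target languages for knowledge compilation [4, 8, 14].

Kučera and Savický [14] introduced backdoor decomposable monotone circuits (BDMCs) and proved that a BDMC with PC encodings in its leaves translates into a single PC encoding of polynomial size. It follows that PC encodings are polynomially closed under disjunction. They are closed under forgetting too, since a forgotten variable can be declared auxiliary. Both operations create auxiliary variables whose values are not determined by the main ones. For instance, the encoding of a disjunction selects one true disjunct, and any true disjunct will do.

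This matters when the formula is used for counting or sampling models. There one wants a *parsimonious* encoding, in which every model has exactly one extension. Mengel and Wallon [16] study such encodings, under the name of encodings with dependent auxiliary variables, in connection with graph width measures. An encoding of a disjunction is easily made parsimonious by selecting the first true disjunct, but this can destroy propagation completeness. We ask whether some other way always works: *does a disjunction of PC formulas have a parsimonious PC encoding of polynomial size?*

We have not found this question in the literature. The closest result is due to Gwynne and Kullmann [11]. They show that the Tseitin translation of a DNF, which is parsimonious, can be arbitrarily far from URC, whereas its one-directional version is always URC. This concerns one particular translation. Among circuit languages, decomposable negation normal forms (DNNFs) are exponentially more succinct than deterministic ones (d-DNNFs) [6], and even DNFs can require d-DNNFs of superpolynomial size [18]. These bounds do not carry over, because parsimonious PC encodings are exponentially more succinct than d-DNNFs. Lower bounds on encodings with arbitrary auxiliary variables are usually obtained from the monotone circuit complexity of testing consistency, following Bessiere et al. [2]. That argument applies to all PC encodings of a function, so by itself it cannot separate the parsimonious ones from the rest.

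We answer the question negatively. A single disjunction of Horn PC formulas without auxiliary variables can require parsimonious URC encodings of superpolynomial size. For forgetting we obtain an exponential bound. The function "the input is a clique with at most a given number of vertices" has a small PC encoding, but every small URC encoding of it gives some model exponentially many extensions. No restriction is placed on the length of the clauses or on the meaning of the auxiliary variables.

Both results come from one structural theorem about functions whose models are cliques. In a small URC encoding with few extensions per model, the auxiliary variables of most sparse cliques are computed by one of a short list of simple decision tree programs. The proof uses a monotone lower bound to limit how many auxiliary variables can behave independently, and then learns their values with a bounded number of mistakes. It builds on Razborov's approximation method [17], on spread distributions [1, 7, 12], and on Littlestone's mistake-bound algorithm [15].

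## 2 Definitions and Notation

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. A set of literals is identified with their conjunction. A CNF formula $\varphi(\mathbf x,\mathbf y)$ is an *encoding* of $f(\mathbf x)$ if $f\equiv\exists\mathbf y\,\varphi$. The variables $\mathbf x$ are *main* and the variables $\mathbf y$ are *auxiliary*. The *size* of an encoding is the number of its variables plus the total length of its clauses.

**Definition 2.1.** An encoding $\varphi$ is *URC* if, for every partial assignment $\alpha$ to $\mathbf x\cup\mathbf y$ such that $\varphi\wedge\alpha$ is unsatisfiable, unit propagation derives a contradiction from $\varphi\wedge\alpha$. It is *PC* if, whenever $\varphi\wedge\alpha$ implies a literal $l$, unit propagation derives $l$ or a contradiction.

Every PC encoding is URC.

**Definition 2.2.** The *ambiguity* of an encoding is the largest number of its models that agree on the main variables. An encoding is *parsimonious* if its ambiguity is at most one.

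A *PC-BDMC* [14] is a circuit of $\wedge$-gates and $\vee$-gates whose leaves are PC encodings with pairwise disjoint sets of auxiliary variables. The inputs of each $\wedge$-gate must have pairwise disjoint sets of main variables. We call it *deterministic* if the inputs of each $\vee$-gate are pairwise inconsistent.

We use two classical results. A *sunflower* is a family of sets whose pairwise intersections all equal the same set, its *core*. The *total influence* of a Boolean function is the expected number of input bits whose flip changes its value at a uniformly random input.

**Theorem 2.3** (Erdős and Rado [10]). Every family of more than $r!\,(q-1)^r$ sets of size at most $r$ contains a sunflower with $q$ members.

**Theorem 2.4** (Boppana [3]). A function computed by a circuit of depth $D$ and size $W\ge2$, with negations and unbounded fan-in $\wedge$-gates and $\vee$-gates, has total influence $O(\log W)^{D-1}$.

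## 3 Clique Functions and the Main Results

Let $k$ be a sufficiently large power of two, let $n=k^{100}$, and let $V=[k]\times[n]$ be a set of $N=kn$ vertices. The set $\{i\}\times[n]$ is *block $i$*. We make no attempt to optimize the exponents.

There is a main variable $x_v$ for each vertex and a main variable $x_{uv}$ for each unordered pair of distinct vertices. For $S\subseteq V$, let $K(S)$ be the assignment which sets to true exactly the variables $x_v$ and $x_{uv}$ with $u,v\in S$. These assignments are the models of the Horn formula
$$
\kappa=\bigwedge_{u\ne v}(x_{uv}\to x_u)\wedge(x_{uv}\to x_v)\wedge(x_u\wedge x_v\to x_{uv}).
$$

**Definition 3.1.** A *clique function* is a satisfiable function whose models all have the form $K(S)$. We consider two of them.

- $\mathrm{MISS}_k$ accepts $K(S)$ if and only if $S$ is disjoint from at least one block.
- $\mathrm{SIZE}_k$ accepts $K(S)$ if and only if $|S|\le k/2$.

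**Theorem 3.2.** The function $\mathrm{MISS}_k$ is a disjunction of $k$ Horn PC formulas of size $O(N^2)$ without auxiliary variables. Every parsimonious URC encoding of it has size $N^{\Omega(\log N/\log\log N)}$.

**Theorem 3.3.** The function $\mathrm{SIZE}_k$ has a PC encoding of size $O(N^5)$. There is a constant $\delta>0$ such that every URC encoding of it has size or ambiguity at least $2^{N^\delta}$.

The upper bounds are proved in Section 5 and the lower bounds in Section 7.

It is essential that completeness is required for assignments to the auxiliary variables too. Conjoin $\kappa$ with the Tseitin encoding of a monotone circuit which detects that $S$ meets all the blocks, or that $|S|>k/2$, and set the output of the circuit to false. The result is a parsimonious encoding of polynomial size in which unit propagation refutes every inconsistent assignment to main variables.

## 4 Relations to Other Target Compilation Languages

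We first observe that the construction of [14] loses parsimony only at disjunctions with overlapping inputs.

**Proposition 4.1.** A deterministic PC-BDMC with parsimonious leaves has a parsimonious PC encoding of polynomial size.

*Proof.* Eliminate the constant leaves, smooth the circuit using the gates $x\vee\neg x$, and subdivide edges so that it is covered by separators. These steps preserve determinism. Take the PC encoding of [14], with each exactly-one constraint represented by its prime implicates. Its auxiliary variables are one variable for each node and one meta-variable for each literal of each leaf formula.

In a model, the true nodes contain a minimal satisfying subtree, that is, a subtree containing the root, all inputs of its $\wedge$-gates, and one input of each of its $\vee$-gates. Every node lies in a separator. This separator meets the subtree and contains exactly one true node, so no node outside the subtree is true. The meta-variables of a false leaf are all true. Those of a true leaf describe a model of the leaf formula which agrees with the main variables.

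Thus the main variables determine the subtree, by determinism, and they determine the meta-variables, by parsimony of the leaves. ∎

In particular, parsimonious PC encodings are at least as succinct as d-DNNFs. They are exponentially more succinct, because monotone CNF formulas are PC and can require DNNFs of exponential size [6]. The main results separate them from general PC encodings.

**Corollary 4.2.** Parsimonious PC encodings are not polynomially closed under disjunction of arbitrarily many sentences, or under forgetting a set of variables. The same holds for parsimonious URC encodings.

*Proof.* The claim on disjunction is Theorem 3.2. The PC encoding in Theorem 3.3 is parsimonious if all its variables are regarded as main, and $\mathrm{SIZE}_k$ is obtained from it by forgetting. ∎

Theorem 3.2 and Proposition 4.1 also give the following. It applies in particular to the Decision BDMCs proposed in [14], provided their leaves are parsimonious PC encodings.

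**Corollary 4.3.** The function $\mathrm{MISS}_k$ has a polynomial size PC-BDMC with one gate and no auxiliary variables. Every deterministic PC-BDMC for it with parsimonious leaves has size $N^{\Omega(\log N/\log\log N)}$.

## 5 PC Encodings of the Two Functions

Suppose that $\alpha$ is closed under unit propagation in a Horn formula and that no contradiction is derived. Setting all unassigned variables to false then gives a model. Hence a Horn formula is PC if, for every such $\alpha$ and every unassigned variable $w$, some model extends $\alpha\wedge w$.

**Lemma 5.1.** The formula $\kappa$ is PC.

*Proof.* Let $\alpha$ and $w$ be as above and let $S=\{v\mid x_v\in\alpha\}$. If $w=x_v$, then $K(S\cup\{v\})$ extends $\alpha$, because a literal $\neg x_{uv}\in\alpha$ with $u\in S$ would propagate $\neg x_v$. If $w=x_{uv}$, then neither $\neg x_u$ nor $\neg x_v$ is in $\alpha$. So $K(S\cup\{u\})$ and $K(S\cup\{v\})$ both extend $\alpha$, and so does $K(S\cup\{u,v\})$. ∎

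Adding unit clauses preserves propagation completeness. The first part of Theorem 3.2 therefore follows from
$$
\mathrm{MISS}_k\equiv\bigvee_{i=1}^k\Big(\kappa\wedge\bigwedge_{v\text{ in block }i}\neg x_v\Big).
$$

For $\mathrm{SIZE}_k$, number the vertices $1,\dots,N$. Introduce a *counter* $y_{i,j,t}$ for all $0\le i<j\le N$ and $0\le t\le j-i$. Its intended meaning is that at least $t$ vertices in the interval $(i,j]$ are selected. The symbol $y_{i,i,0}$ stands for the constant true. Let $\theta$ consist of $\kappa$ and the clauses in Table 1.

| group | clause | condition |
|---|---|---|
| C1 | $y_{i,j,0}$ | $i<j$ |
| C2 | $x_v\to y_{v-1,v,1}$ | $v\in V$ |
| C3 | $y_{i,j,t}\wedge y_{j,j',t'}\to y_{i,j',t+t'}$ | $i<j<j'$ |
| C4 | $x_{uv}\wedge y_{u,v-1,t}\to y_{u-1,v,t+2}$ | $u<v$ |
| C5 | $\neg y_{0,N,k/2+1}$ | |

*Table 1: The counting clauses of $\theta$.*

**Proposition 5.2.** The formula $\theta$ is a PC encoding of $\mathrm{SIZE}_k$ of size $O(N^5)$.

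*Proof.* If $|S|\le k/2$, the intended meaning of the counters extends $K(S)$ to a model. Conversely, C1–C3 force $y_{0,N,t}$ for every $t\le|S|$. So $\theta$ is an encoding, and it is Horn.

Call the conclusion of a clause C3 the *product* of its premises. This partial operation is associative. Let $\alpha$ and $w$ be as above, and let $P$ be the set of counters true in $\alpha$. This set is closed under products.

If $w$ is a counter, set the unassigned main variables to false and call $w$ a *new factor*. If $w$ is a main variable, assign the main variables as in Lemma 5.1, and call $y_{v-1,v,1}$ a new factor for each vertex $v$ added there. Set to true exactly the products of members of $P$ and new factors. This satisfies $\kappa$ and C1–C3, which together imply C4. Since the literal C5 is in $\alpha$, it remains to show that none of these products is false in $\alpha$.

Suppose that one is. If its first or last factor is in $P$, then by propagation in C3 the product of the remaining factors is false in $\alpha$ too. So we may assume that the product starts and ends with a new factor. No factor occurs twice, since the intervals of the factors are disjoint.

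If the product is a single new factor, then $\neg w\in\alpha$, either directly or by C2 and $\kappa$. Otherwise $w=x_{uv}$, and the product is $y_{u-1,v,t+2}$ with $y_{u,v-1,t}$ true in $\alpha$. Then C4 gives $\neg w\in\alpha$. Both cases contradict the choice of $w$. ∎

## 6 Predictors for URC Encodings

Throughout this section, $\varphi$ is a URC encoding of a clique function, $s$ is its size, and $L$ is an integer such that
$$
s^4\le 2^L,\qquad \text{the ambiguity of }\varphi\text{ is at most }2^L,\qquad L\le k. \tag{1}
$$
Since $s\ge N$, the number $L$ is large when $k$ is. For a set of literals $\beta$, let $\mathcal M(\beta)$ be the family of sets $S$ such that $K(S)$ extends to a model of $\varphi\wedge\beta$. For each $S\in\mathcal M(\emptyset)$, fix one model $e(S)$ of $\varphi$ extending $K(S)$. Put $h=\lceil L/\log n\rceil$, so that $h\le L$ and $s\le n^{h/4}$.

**Definition 6.1.** A *predictor* $g$ maps every $S\subseteq V$ to an extension $g(S)$ of $K(S)$ to all the variables of $\varphi$. Each auxiliary variable is computed by a decision tree with at most $L^{25h}$ inner nodes, each of which tests whether $Q\subseteq S$ for a fixed set $Q$ of at most $h$ vertices.

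The assignment $g(S)$ need not satisfy $\varphi$. The value of a literal $l$ in $g(S)$ depends only on $S\cap B_g(l)$, for a set $B_g(l)$ of at most $L^{26h}$ vertices. We call this set the *support* of $l$.

**Definition 6.2.** A random set $Z\subseteq V$ is *$p$-spread over $c$* if it always contains $c$ and $\Pr[Q\subseteq Z]\le p^{|Q|}$ for every $Q\subseteq V\setminus c$. A set $c$ is a *$p$-kernel* of a family $\mathcal F$ if some random member of $\mathcal F$ is $p$-spread over $c$.

In particular, every member of $\mathcal F$ is a $0$-kernel of $\mathcal F$. The aim of this section is the following theorem.

**Theorem 6.3.** Under assumption (1), there is a list $\mathcal G$ of at most $2^{5L^{10}}$ predictors with the following property. Let $Z$ be a random member of $\mathcal M(\emptyset)$ which has at most $k$ vertices and is $(1/n)$-spread over $\emptyset$. Then, with probability at least $1-2^{-L}$, some $g\in\mathcal G$ satisfies $g(Z)=e(Z)$.

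### 6.1 Kernels

**Lemma 6.4.** If $d$ is $p$-spread over $c$ and, given $d$, the set $Z$ is $q$-spread over $d$, then $Z$ is $(p+q)$-spread over $c$.

*Proof.* Let $Q$ be disjoint from $c$. Summing over the possible values $Q_1$ of $Q\cap d$ gives
$$
\Pr[Q\subseteq Z]\le\sum_{Q_1\subseteq Q}p^{|Q_1|}q^{|Q\setminus Q_1|}=(p+q)^{|Q|}. \qquad ∎
$$

The next lemma is a variant of the spread approximation procedure of [12].

**Lemma 6.5.** Suppose that $0<p<1$ and that $c$ is not a $p$-kernel of $\mathcal F$. Then there is a family $\mathcal Q$ of nonempty subsets of $V\setminus c$, with at most $(2t^2/p)^t$ sets of each size $t$, such that every member of $\mathcal F$ containing $c$ contains a member of $\mathcal Q$.

*Proof.* By keeping only the members which contain $c$ and deleting $c$ from them, we may assume $c=\emptyset$. Put $p_t=p/(2t^2)$, so that $\sum_tp_t<p$. Start with $\mathcal Q=\mathcal F$ and process the sizes $t=N,\dots,1$. We maintain that every $Q\in\mathcal Q$ is a $\big(\sum_{t'>|Q|}p_{t'}\big)$-kernel of $\mathcal F$.

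Let $\mathcal Q_t$ be the current family of sets of size $t$. While $|\mathcal Q_t|>p_t^{-t}$, choose an inclusion-maximal set $Q$ contained in at least $p_t^{|Q|}|\mathcal Q_t|$ of them. Then $|Q|<t$, since a set of size $t$ is contained in at most one. By maximality, a uniformly random member of $\mathcal Q_t$ containing $Q$ is $p_t$-spread over $Q$. Replace all these members by $Q$. Lemma 6.4 shows that the invariant is preserved.

At the end, $\emptyset\notin\mathcal Q$, because $\emptyset$ is not a $p$-kernel of $\mathcal F$. ∎

### 6.2 Models close to a kernel

A model of $\varphi$ is *close to $c$* if it extends some $K(S)$ with $c\subseteq S$ and $|S\setminus c|<L^3$. By (1), the number of models close to $c$ is at most
$$
2^L(N+1)^{L^3}<2^{L^4}. \tag{2}
$$

The following lemma is the only place where we use unit refutation completeness. Its proof combines the translation of unit propagation into monotone circuits [2] with the approximation method [17], applied to spread inputs and random graphs as in [7].

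**Lemma 6.6.** If $c$ is an $L^{-7}$-kernel of $\mathcal M(\beta)$, then $\varphi\wedge\beta$ has a model close to $c$.

*Proof.* For a graph $G$ on $V\setminus c$, let $F(G)=1$ if and only if $\varphi$ is satisfiable together with $\beta$, the literals $x_v$ for $v\in c$, and the literals $\neg x_{uv}$ for the non-edges of $G$. It suffices to find $G$ with $F(G)=1$ and with no clique of size $L^3$.

Mark the assumed literals. In each round, mark every literal of a clause whose other literals have marked complements. The marks stabilize within $2s$ rounds. Since $\varphi$ is URC, $F(G)=0$ if and only if two complementary literals get marked. This is a monotone computation on the non-edges. By De Morgan's laws, $F$ has a monotone circuit over the edges with $O(s^3)\le2^L$ binary gates.

Put $m=L^{3L}$. We assign to each gate a family of at most $m$ subsets of $V\setminus c$, each of size at most $L$.

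- The input $uv$ gets $\{\{u,v\}\}$. The constants $0$ and $1$ get $\emptyset$ and $\{\emptyset\}$.
- An $\vee$-gate takes the union of the families of its inputs.
- An $\wedge$-gate takes all unions of one set from each family and discards those of size greater than $L$.

While a gate has more than $m$ sets, replace a sunflower with $L^2$ members by its core. This is possible by Theorem 2.3, and it happens at most $m^2$ times per gate.

Let $Z\in\mathcal M(\beta)$ be $L^{-7}$-spread over $c$, and let $G_Z$ have as its edges all pairs in $Z\setminus c$. Then $F(G_Z)=1$. The probability that $Z$ contains a discarded set is at most $2^Lm^2L^{-7L}<1$. If it contains none, then by induction every gate which is true on $G_Z$ has a subset of $Z$ in its family. Hence the family of the output is nonempty.

Now let $G$ contain each edge independently with probability $1-L^{-2}$. Each set of size at most $L$ is a clique with probability at least $1/2$. Say that a replacement *fails* if the core is a clique but no member of the sunflower is. Given that the core is a clique, the members are cliques independently. So the probability that any replacement fails is at most $2^Lm^22^{-L^2}<1/8$.

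If none fails, then by induction every gate with a clique in its family is true on $G$. Hence $F(G)=1$ with probability at least $3/8$. On the other hand, the expected number of cliques of size $r=L^3$ is at most $\big(Ne^{-(r-1)/(2L^2)}\big)^r<1/8$, because $N\le2^{L/4}$. The required graph therefore exists. ∎

Together with (2), this limits the number of variables which can vary freely over one kernel.

**Corollary 6.7.** There are no set $c$ and set $Y$ of $L^4$ variables such that $c$ is an $L^{-7}$-kernel of $\mathcal M(\gamma)$ for every assignment $\gamma$ to $Y$.

### 6.3 Adaptive splitting

We need a version of Corollary 6.7 in which the variables are chosen adaptively and the kernel may grow. Put $p=L^{-21}$ and $M=L^9$. Define $\mathcal R_0(\beta)=\mathcal M(\beta)$. Let $\mathcal R_{\rho+1}(\beta)$ consist of the sets $c$ which, for some variable $y$, are $p$-kernels of both $\mathcal R_\rho(\beta\cup\{y\})$ and $\mathcal R_\rho(\beta\cup\{\neg y\})$.

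**Lemma 6.8.** The family $\mathcal R_M(\emptyset)$ is empty.

*Proof.* Suppose it contains a set $c_0$. We define a random *descent* starting at $(M,\emptyset,c_0)$. At a triple $(\rho,\beta,c)$ with $\rho>0$ and $c\in\mathcal R_\rho(\beta)$, fix a variable $y$ and two spread distributions given by the definition. Choose $l\in\{y,\neg y\}$ uniformly, and sample $c'\in\mathcal R_{\rho-1}(\beta\cup\{l\})$ from the corresponding distribution. Then move to $(\rho-1,\beta\cup\{l\},c')$.

A *node* $\nu$ is an initial segment of a descent. We write $(\rho_\nu,\beta_\nu,c_\nu)$ for its last triple and call $\rho_\nu$ its *height*. Let $Z$ be the set reached at height zero. By Lemma 6.4, given $\nu$, the set $Z$ is $\rho_\nu p$-spread over $c_\nu$.

Put $T=L^4$, $\Delta=L^5$, and $q=4Mp$. Then $M=T\Delta$ and $Tq\le L^{-7}$. A set $d\supseteq c_\nu$ is a *$\tau$-witness for $\nu$* if there is a set $Y$ of $\tau$ variables such that $d$ is a $\tau q$-kernel of $\mathcal M(\beta_\nu\cup\gamma)$ for every assignment $\gamma$ to $Y$. We prove the following by induction on $\tau\le T$.

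> For a node $\nu$ of height $\tau\Delta$, the probability, given $\nu$, that $Z$ contains a $\tau$-witness for $\nu$ is at least $1-\tau/(2T)$.

The case $\tau=T$ contradicts Corollary 6.7. For $\tau=0$, the set $c_\nu$ is itself a witness.

Let $\nu$ have height $(\tau+1)\Delta$. Condition on $\nu$, and let $\nu'$ be the node reached after $\Delta$ further steps. Consider the event that $Z$ contains a $\tau$-witness for $\nu'$ but no $(\tau+1)$-witness for $\nu$. It suffices to show that this event has probability at most $1/(2T)$.

Suppose not. For each descent in the event, fix a $\tau$-witness $d\subseteq Z$ for $\nu'$ and its set of variables $Y$. There is a subevent $E$ of probability at least $s^{-T}/(2T)$ on which $Y$ is constant. For $0\le j\le\Delta$, put $p_j=(\rho_\nu-j+1)p$ and
$$
\Phi_j=\max_{\mu,Q}\ \Pr[E\text{ and }Q\subseteq d\mid\mu]\ \big/\ p_j^{|Q|},
$$
where $\mu$ ranges over the nodes $j$ steps below $\nu$, and $Q\subseteq V\setminus c_\mu$. We have $\Phi_0\ge s^{-T}/(2T)$. We also have $\Phi_\Delta\le1$, since $d\subseteq Z$ and $Z$ is spread. As $(3/2)^\Delta>2Ts^T$, there is $j<\Delta$ with $\Phi_{j+1}\le\frac32\Phi_j$.

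Let $\mu$ and $Q$ attain $\Phi_j$, and let $y$ be the variable used at $\mu$. Take a literal $l\in\{y,\neg y\}$ and any $Q'\subseteq V\setminus c_\mu$. Summing over the intersection of $Q'$ with the next sampled set, as in Lemma 6.4, gives
$$
\Pr[E\text{ and }Q'\subseteq d\mid\mu,l]\le\Phi_{j+1}(p+p_{j+1})^{|Q'|}\le\tfrac32\Phi_j\,p_j^{|Q'|}. \tag{3}
$$

Let $E_Q$ be the event "$E$ and $Q\subseteq d$", and put $w=\Pr[E_Q\mid\mu]=\Phi_jp_j^{|Q|}$. The two probabilities $\Pr[E_Q\mid\mu,l]$ average to $w$. By (3), each is at most $3w/2$, so each is at least $w/2$. Applying (3) again, for every nonempty $Q''$ disjoint from $c_\mu\cup Q$ we get
$$
\Pr[Q''\subseteq d\mid\mu,l,E_Q]\le3p_j^{|Q''|}\le q^{|Q''|}.
$$

Thus, given $\mu$, $l$, and $E_Q$, the set $d$ is $q$-spread over $c_\mu\cup Q$. For every assignment $\gamma$ to $Y$, each of its values is a $\tau q$-kernel of $\mathcal M(\beta_{\nu'}\cup\gamma)$, and this family is contained in $\mathcal M(\beta_\nu\cup\{l\}\cup\gamma)$. By Lemma 6.4, $c_\mu\cup Q$ is a $(\tau+1)q$-kernel of the latter family for all $l$ and $\gamma$. In particular, these families are nonempty, so $y\notin Y$.

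Hence $c_\mu\cup Q$ is a $(\tau+1)$-witness for $\nu$. It is contained in $Z$ for the descents in $E_Q$ which pass through $\mu$. This contradicts the definition of $E$. ∎

### 6.4 Construction of the predictors

As in Littlestone's algorithm [15], we predict each variable so that a mistake decreases the depth of splitting that is still possible.

*Proof of Theorem 6.3.* A *state* is a triple $(\rho,\beta,c)$. A set $S\in\mathcal M(\emptyset)$ *fits* this state if $c\subseteq S$, the model $e(S)$ satisfies $\beta$, and no set $d$ with $c\subseteq d\subseteq S$ belongs to $\mathcal R_\rho(\beta)$. By Lemma 6.8, every such $S$ fits the initial state $(M,\emptyset,\emptyset)$. No set fits a state with $\rho=0$, as can be seen by taking $d=S$.

Fix a state with $\rho\ge1$ and an auxiliary variable $y$. For each $d\notin\mathcal R_\rho(\beta)$, choose a literal $l(d)$ on $y$ such that $d$ is not a $p$-kernel of $\mathcal R_{\rho-1}(\beta\cup\{\neg l(d)\})$. Let $\mathcal Q(d)$ be the family given by Lemma 6.5, in a fixed order. For $d\in\mathcal R_\rho(\beta)$, put $l(d)=y$ and $\mathcal Q(d)=\emptyset$.

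The *search* for $y$ on $S$ starts with $d=c$. As long as $S$ contains a member of $\mathcal Q(d)$, it adds the first such member to $d$. At the end it outputs $l(d)$.

An integer $t\ge1$ has fewer than $2^t$ compositions. So there are at most $(4t^2L^{21})^t$ sequences of sets of total size $t$ which can be added successively. This number is at most $L^{24t}$ for $t\le h$, and at most $n^{t/4}$ for $t\le k$.

The predictor of the state performs the search for each auxiliary variable, but skips any set that would bring the total added size above $h$. Its trees have at most $\sum_{t=1}^hL^{24t}\le L^{25h}$ inner nodes, as required.

Suppose that $S$ fits the state, $|S|\le k$, and the predictor errs on a variable $y$ of $e(S)$. Let the full search for $y$ end at $d$, and put $t=|d\setminus c|\le k$.

- If $t>h$, then $S$ fits $(\rho,\beta,d)$. We call this a *long move*.
- If $t\le h$, the predictor follows the full search, so $l(d)$ is false in $e(S)$. Since $S$ contains no member of $\mathcal Q(d)$, it fits $(\rho-1,\beta\cup\{\neg l(d)\},d)$. We call this a *correcting move*.

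Every move enlarges $c$ or decreases $\rho$. Hence every $S\in\mathcal M(\emptyset)$ with $|S|\le k$ reaches a state which it fits and whose predictor returns $e(S)$.

It remains to count the states reached in this way. Give a move which adds $t$ vertices the weight $n^{-3t/4}$. A move is specified by a variable and a sequence of added sets. Since $s\le n^{h/4}$, the long moves from one state have total weight at most
$$
\sum_{t>h}s\,n^{-t/2}\le\sum_{t\ge1}n^{-t/4}\le\tfrac12 .
$$
The correcting moves have total weight at most $s\sum_{t\ge0}n^{-t/2}\le2s$. A path from the initial state has fewer than $M$ correcting moves. Multiplying the weights along paths, we obtain
$$
\sum_{(\rho,\beta,c)\text{ reached}}n^{-3|c|/4}\ \le\ \sum_{j<M}2^{j+1}(2s)^j\ \le\ 2^{LM}. \tag{4}
$$

Let $\mathcal G$ consist of the predictors of the reached states with $n^{|c|/4}\le2^{L(M+1)}$. By (4), there are at most $2^{LM+3L(M+1)}\le2^{5L^{10}}$ of them. The set $Z$ contains a given $c$ with probability at most $n^{-|c|}$. So, by (4) again, it fits one of the remaining reached states with probability at most $2^{LM}2^{-L(M+1)}=2^{-L}$. ∎

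## 7 Lower Bounds

A *transversal* is a set $a\subseteq V$ with exactly one vertex in each block. For $U\subseteq[k]$, let $a-U$ be the set obtained by deleting the vertices in the blocks $U$. We abbreviate $a-\{i\}$ to $a-i$. If $a$ is uniformly random and $U$ is independent of $a$, then $a-U$ is $(1/n)$-spread over $\emptyset$.

Call a circuit *small* if its depth is bounded by an absolute constant and its size is $2^{O(L^{10})}$. A decision tree is a disjunction over its leaves of conjunctions of test outcomes. Hence the following have small circuits whose input is the characteristic vector of $S$:

- each value in $g(S)$, for a fixed predictor $g$;
- whether $g(S)$ satisfies $\varphi$, and each bit of the index of the first clause it violates;
- whether some $g\in\mathcal G$ maps $S$ to a model, and each bit of the index of the first such $g$.

By Theorem 2.4, a function with a small circuit has total influence $L^{O(1)}$.

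### 7.1 Cliques of bounded size

*Proof of the lower bound in Theorem 3.3.* Let $\varphi$ be a URC encoding of $\mathrm{SIZE}_k$, and let $L$ be the least integer satisfying the first two conditions in (1). It suffices to prove $L\ge k^{\Omega(1)}$, so we may assume $L\le k$.

Apply Theorem 6.3 to $a-U$, where $a$ is a random transversal and $U$ is a random set of $k/2$ blocks. By averaging, we can fix $a$ such that, for at least half of these sets $U$, some $g\in\mathcal G$ maps $a-U$ to a model.

For an arbitrary $U\subseteq[k]$, put $F(U)=1$ if and only if some $g\in\mathcal G$ maps $a-U$ to a model of $\varphi$. This function of $k$ bits has a small circuit. It vanishes whenever $|U|<k/2$, because then $K(a-U)$ is not a model of $\mathrm{SIZE}_k$. Its total influence is therefore at least
$$
\frac k2\cdot\frac12\binom{k}{k/2}2^{-k}=\Omega(\sqrt k).
$$
Thus $L^{O(1)}\ge\Omega(\sqrt k)$. ∎

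### 7.2 The disjunction

The function $\mathrm{MISS}_k$ has constant depth circuits of polynomial size, so a different argument is needed. We show that a parsimonious encoding contains many clauses which force blocks to be nonempty, and that this contradicts Lemma 6.6.

Put
$$
L=\left\lfloor\frac{(\log k)^2}{200\log\log k}\right\rfloor ,
$$
and suppose that $\mathrm{MISS}_k$ has a parsimonious URC encoding $\varphi$ with $s^4\le2^L$. Then (1) holds, and a contradiction will prove Theorem 3.2.

For large $k$ we have $h\le\log k/(200\log\log k)$, so $L^h\le k^{1/100}$. In particular, every support has at most $k$ vertices. Put $b=2h+3$ and $T=L^4$. Note that $5\le b\le\min(5h,L)$.

For a transversal $a$ and $i\in[k]$, let $g_i(a)$ be the first predictor in $\mathcal G$ which maps $a-i$ to a model of $\varphi$. By parsimony, this model is $e(a-i)$. For $i\in U\subseteq[k]$, let $C_{i,U}(a)$ be the first clause violated by the assignment which $g_i(a)$ gives to $a-U$. Either object may be undefined, and we treat this as a special value.

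We first find many transversals on which these objects do not change.

**Lemma 7.1.** There are a set $J$ of $L^8$ blocks, a set $c$ with one vertex in each block outside $J$, and a family $X$ containing at least half of the transversals $a\supseteq c$, such that the following hold on $X$.

1. For each $i\in J$, the predictor $g_i(a)$ is defined and constant.
2. For all $i\in U\subseteq J$ with $|U|\le b$, the value $C_{i,U}(a)$ is constant.

*Proof.* Write a transversal as $k\log n$ bits. The pair $F_{i,U}(a)=(g_i(a),C_{i,U}(a))$ is described by $O(L^{10})$ bits, each computed by a small circuit. Let $I_j(i,U)$ be the probability that $F_{i,U}$ changes when the vertex in block $j$ is resampled. Resampling its bits one at a time and using Theorem 2.4 gives $\sum_jI_j(i,U)\le L^{O(1)}$.

For a set $J$ of $L^8$ blocks, let $\Lambda(a)$ be the tuple of all $F_{i,U}(a)$ with $i\in U\subseteq J$ and $|U|\le b$. It has at most $|J|^b\le k^{0.4}$ entries. Resampling a block $j\in U$ changes $F_{i,U}$ only if it changes $g_i$. In that case $j\ne i$, and $F_{i,\{i\}}$ changes too. Hence resampling all the blocks in $J$ changes $\Lambda$ with probability at most
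$$
\sum_{i,U}\ \sum_{j\in J\setminus U}I_j(i,U).
$$
For a uniformly random $J$, this sum has expectation at most $k^{0.4}|J|L^{O(1)}/(k-b)=o(1)$. Fix $J$ for which it is $o(1)$.

By Theorem 6.3, all the predictors $g_i(a)$ are defined except with probability $k2^{-L}=o(1)$. So there is a transversal $a^*$ for which they are all defined and for which resampling $J$ preserves $\Lambda$ with probability at least $1/2$. Take $c=a^*-J$ and $X=\{a\supseteq c\mid\Lambda(a)=\Lambda(a^*)\}$. ∎

Write $g_i$ and $C_{i,U}$ for the constant values on $X$. Thus $g_i(a-i)=e(a-i)$ for all $a\in X$ and $i\in J$. Call a pair $(i,U)$ with $i\in U\subseteq J$ and $|U|\le b$ *violating* if $C_{i,U}$ is defined. In a violating pair, $U\ne\{i\}$.

**Lemma 7.2.** For every $I\subseteq J$ of size $b$, there is a violating pair $(i,U)$ with $U\subseteq I$.

*Proof.* Fix the vertices in the blocks $J\setminus I$ so that at least half of the $n^b$ completions belong to $X$. For such a completion $a$, take the variable-wise majority of the $b$ models $e(a-i)$, $i\in I$. Since $b\ge5$ is odd, the resulting assignment extends $K(a)$. The set $a$ meets every block, so this assignment violates a clause. One clause $C$ is violated in this way for a family $X_C\subseteq X$ of at least $n^b/(2s)$ completions.

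Choose an inclusion-maximal set $Q$ of vertices in the blocks $I$ which is contained in at least an $n^{-|Q|/2}$ fraction of $X_C$. Then $n^{|Q|/2}\le2s\le n^{h/2}$, so $|Q|\le h$. Let $X'=\{a\in X_C\mid Q\subseteq a\}$, and let $U$ be the set of blocks in $I$ which $Q$ does not meet. By maximality, each vertex in the blocks $U$ belongs to less than an $n^{-1/2}$ fraction of $X'$.

The set $d=a-U$ is the same for all $a\in X'$, and it misses a block. Choose a literal $l\in C$ which is true in $e(d)$. The supports $B_{g_i}(l)$, $i\in I$, contain at most $bk<\sqrt n$ vertices in total. So some $a\in X'$ contains none of these vertices in the blocks $U$.

The literal $l$ is false in the majority assignment of $a$. It is therefore false in $e(a-i)$ for at least $h+2$ indices $i\in I$, and one of these indices lies in $U$. For this $i$, the sets $a-i$ and $d$ agree on $B_{g_i}(l)$. Hence $l$ is false in $g_i(d)$, and so $g_i(d)\ne e(d)$. Both assignments extend $K(d)$. By parsimony, $g_i(d)$ is not a model of $\varphi$, so $(i,U)$ is violating. ∎

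**Lemma 7.3.** There are $i\in J$ and violating pairs $(i,U_1),\dots,(i,U_T)$ such that the sets $U_t\setminus\{i\}$ are pairwise disjoint.

*Proof.* Suppose not. For each $i$, take a maximal family of violating pairs $(i,U)$ with pairwise disjoint sets $U\setminus\{i\}$, and let $P_i$ be the union of these sets. Then $|P_i|<Tb$, and $P_i$ meets $U\setminus\{i\}$ for every violating pair $(i,U)$.

In a random set $I\subseteq J$ of size $b$, the expected number of pairs $i,j\in I$ with $j\in P_i$ is at most $Tb^3/(|J|-1)<1$. A set $I$ without such pairs contradicts Lemma 7.2. ∎

*Proof of the lower bound in Theorem 3.2.* Take $i$ and $U_1,\dots,U_T$ from Lemma 7.3, and put $C_t=C_{i,U_t}$. For a literal $l\in C_t$, let $B_t(l)$ be the part of $B_{g_i}(l)$ lying in the blocks $U_t\setminus\{i\}$. For every $a\in X$, the literal $l$ is false in $g_i(a-U_t)$, and $g_i(a-i)=e(a-i)$. Therefore
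$$
a\in X\ \text{ and }\ a\cap B_t(l)=\emptyset\quad\Longrightarrow\quad l\text{ is false in }e(a-i). \tag{5}
$$

In each block of $J$, independently choose a uniformly random subset of $\sqrt n$ vertices. Let $A$ be the union of these subsets, and let $X_A=\{a\in X\mid a\subseteq c\cup A\}$. The expected fraction of the transversals inside $c\cup A$ which belong to $X$ is at least $1/2$. So this fraction is at least $1/4$ with probability at least $1/3$.

For each model $m$ close to $c$ and each $t\le T$, fix a literal $l_t(m)\in C_t$ which is true in $m$. For a fixed $m$, the events $A\cap B_t(l_t(m))\ne\emptyset$ concern disjoint sets of blocks, so they are independent. Each has probability at most $k/\sqrt n\le1/4$. By (2), the probability that all $T$ of them occur for some $m$ is less than $2^T4^{-T}<1/3$.

We can thus fix $A$ with two properties. First, $X_A$ contains at least a quarter of the transversals inside $c\cup A$. Second, for every model $m$ close to $c$, there is $t$ with $A\cap B_t(l_t(m))=\emptyset$.

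Let $\beta$ be the set of literals true in $e(a-i)$ for all $a\in X_A$. By (5) and the second property, every model $m$ close to $c$ falsifies a literal of $\beta$, namely $\neg l_t(m)$ for a suitable $t$.

On the other hand, let $a$ be uniformly random in $X_A$. Then $a-i\in\mathcal M(\beta)$ and $c\subseteq a-i$. By the first property, every nonempty $Q\subseteq V\setminus c$ satisfies
$$
\Pr[Q\subseteq a-i]\le4n^{-|Q|/2}\le L^{-7|Q|}.
$$
So $c$ is an $L^{-7}$-kernel of $\mathcal M(\beta)$. By Lemma 6.6, some model close to $c$ satisfies $\beta$, which is a contradiction.

Consequently $s>2^{L/4}=N^{\Omega(\log N/\log\log N)}$. ∎

## 8 Conclusion and Further Research

We have shown that the polynomial closure of PC and URC encodings under disjunction and forgetting depends on auxiliary variables which are not determined by the input. If parsimony is required, forgetting can cost an exponential increase in size, and a single disjunction can cost a superpolynomial one. In particular, no other construction can compile every PC-BDMC into a polynomial size PC encoding with the same number of models. Such a compilation does exist for deterministic PC-BDMCs with parsimonious leaves.

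The bound for disjunction is only quasi-polynomial, because its proof needs the supports of the predictors to be much smaller than a block. We do not know whether an exponential bound holds. The number of disjuncts in our example grows with the input, and the case of two disjuncts remains open. It is also open whether every DNF has a parsimonious PC encoding of polynomial size. By Proposition 4.1, a negative answer would strengthen the separation of DNFs from d-DNNFs.
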